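# ADDITIVE REGRESSION WITHOUT JOINT DENSITIES: WHEN DOES THE ORACLE PROPERTY HOLD?

Claude

*Autonomous unpublished manuscript*

An additive model has the oracle property if a component can be estimated with the same asymptotic minimax risk, constant included, as when the other components are known. We determine which kinds of dependence among the predictors permit this. The response is Hilbertian, the predictors take values in compact Riemannian manifolds or convex bodies, the components lie in Sobolev balls, and the loss is integrated squared error. The marginal densities are bounded away from zero and infinity, but the joint law may be singular.

We show that the oracle property forces a coincidence condition: two independent observations that are close in a nuisance predictor must rarely be close in the predictor of interest. The condition is also sufficient if the additive decomposition is well posed and the nuisance components are not too rough. Under the same smoothness restriction, the oracle property holds for generic submersions of a latent manifold whose dimension exceeds that of each predictor, however many predictors there are. For two uniform predictors linked by a random isometry, with a well-posed decomposition and a moderately rougher nuisance component, the exact efficiency is a power of the escape probability of a random walk. We also obtain $L^2$ rates for smooth backfitting on volume-regular semimetric spaces, for well-posed designs without joint densities.

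## 1. Introduction

Much of the appeal of additive models comes from the fact that one component can often be estimated as accurately as if all the others were known. Jeon, Park and Van Keilegom [10] established a result of this kind for the model

$$(1.1)\qquad Y=f_1(X_1)+\cdots+f_d(X_d)+\epsilon,$$

with $Y$ in a Hilbert space and with $X_j$ in finite-dimensional Hilbert spaces or Riemannian manifolds. Their smooth backfitting estimator of a component of highest dimension has the same asymptotic covariance as its oracle counterpart. The result assumes that $\mathbf X=(X_1,\dots,X_d)$ has a density bounded away from zero and infinity.

Non-Euclidean predictors often have no joint density. A position on the globe and the wind direction there are orthogonal unit vectors, so the pair fills three of the four dimensions of $\mathbb S^2\times\mathbb S^2$. Any number of directions attached to a rigid body are functions of one rotation. A place of birth and a place of residence are equal with positive probability. We ask which of these dependencies cost accuracy.

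The oracle theory of smooth backfitting began with [16] and has been extended to more general data in [2, 9, 10, 11]. Sharp minimax constants were obtained in [4, 8] under assumptions on joint densities. Growing numbers of components are treated in [5, 6]. The closest work to ours is by Wahl [21]. He obtained the oracle *rate* from a positive angle between the component spaces. He obtained the oracle *constant* when, in addition, the projection of one space onto the other is Hilbert–Schmidt. That assumption fails in all three examples above. To our knowledge, no necessary and sufficient condition on the dependence has been available.

Let $\mathbf X'$ be an independent copy of $\mathbf X$, let $d_j$ be the distance on the $j$th predictor space, and let $s_j$ be the smoothness of $f_j$. Our criterion for the first component is

$$(1.2)\qquad \lim_{\delta\to0}P\big\{d_1(X_1,X_1')\le\delta^{1/s_1}\ \big|\ d_k(X_k,X_k')\le\delta^{1/s_k}\big\}=0,\qquad 2\le k\le d.$$

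Theorem 3.1 shows that (1.2) is necessary for every joint law whose marginal densities are bounded above and below. It is sufficient under the angle and smoothness conditions used in [21] for the rate alone. It holds, in particular, when the conditional laws of $X_1$ given each $X_k$ have no atoms.

Two further theorems describe the two sides of the criterion, under restrictions stated in Section 3. Theorem 3.2 concerns $d$ predictors of dimension $q$ that are submersive images of a common latent variable. A joint density would require $dq$ latent dimensions. We show that $q+1$ generically suffice for the oracle property, and that $q$ never do when the components are equally smooth. Theorem 3.3 computes the loss for two predictors linked by a random isometry. If an associated random walk is recurrent and the nuisance component is the rougher one, even the oracle rate is lost.

Several tools come from earlier work. The Gaussian priors follow Pinsker [19], and related matrix variational formulas appear in [18]. The Hilbert–Schmidt norm in our upper bound is the one isolated in [21]. Its relation to atoms parallels Wiener's theorem on the Fourier coefficients of a measure. Smoothing by averages along bracket-generating fibres is familiar from [3], and the genericity of the bracket condition goes back to [15]. For discrete predictors, a link between precision and network connectivity is studied in [12].

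Section 2 sets up the problem and the estimator, and Section 3 states the main results. Section 4 returns to the estimator of [10]. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. General framework

Let $\mathbb H\neq\{0\}$ be a separable real Hilbert space. In Sections 2 and 3, each predictor space $\mathcal X_j$ is either a connected compact Riemannian manifold without boundary, or a compact convex set with nonempty interior in a finite-dimensional Hilbert space. It has dimension $q_j\ge1$, normalized volume measure $\mu_j$ and nonnegative Laplacian $\Delta_j$, with Neumann boundary conditions in the convex case. We write $\|\cdot\|$ for the $L^2(\mu_j)$ norm of real or $\mathbb H$-valued maps, and also for operator norms.

### 2.1. Model and risk

Fix $d\ge2$, $\sigma>0$ and $s_j,L_j>0$. Put

$$\Lambda_j=L_j^{-1}(I+\Delta_j)^{s_j/2},\qquad r_j=q_j/s_j,\qquad \delta_n=n^{-1/(2+r_1)}.$$

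Let $\mathcal F_j$ consist of the maps $f_j:\mathcal X_j\to\mathbb H$ with $\|\Lambda_jf_j\|\le1$. For $j\ge2$ we also require $\int f_j\,d\mu_j=0$, so that $f_1$ carries the intercept. We observe $n$ independent copies of $(\mathbf X,Y)$ from (1.1), where

$$(2.1)\qquad E(\epsilon\mid\mathbf X)=0,\qquad E(\|\epsilon\|_{\mathbb H}^2\mid\mathbf X)\le\sigma^2.$$

For a fixed law of $\mathbf X$, define

$$R_n=\inf_{\hat f_1}\ \sup\ E\|\hat f_1-f_1\|^2.$$

The supremum is over all $f_j\in\mathcal F_j$ and all errors satisfying (2.1). The infimum allows estimators that know the law of $\mathbf X$. Let $R_n^{\rm ora}\le R_n$ be the same quantity with $f_2,\dots,f_d$ known, or equivalently zero.

**DEFINITION 2.1.** The *oracle property* holds if $R_n/R_n^{\rm ora}\to1$.

Statements about the other components follow by relabelling. We use three conditions.

**CONDITION (M).** *Each $X_j$ has a density $p_j$ with respect to $\mu_j$ that is bounded away from zero and infinity.*

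**CONDITION (W).** *There is $\gamma\in(0,1]$ such that, for all real $g_j\in L^2(\mu_j)$,*

$$\operatorname{Var}\Big(\sum_jg_j(X_j)\Big)\ge\gamma\sum_j\operatorname{Var}g_j(X_j).$$

**CONDITION (R).** *$r_k<2+r_1$ for $2\le k\le d$.*

Condition (W) is the angle condition, familiar from [20]. It says that recovering the components from their sum is a well-posed problem. Under (M), it holds whenever the law of $\mathbf X$ dominates a positive multiple of $\bigotimes_j\mu_j$. It also holds for many purely singular laws. Condition (R) is the smoothness restriction in Corollary 4 of [21]. It is automatic when all $r_j$ are equal, and it reads $q_k<q_1+4$ when all $s_j=2$.

### 2.2. Methodology

Let $V_j(\delta)$ be the span of the eigenfunctions of $\Lambda_j$ with eigenvalue at most $1/\delta$, omitting the constant when $j\ge2$. Choose $\eta_n\to0$ with $1/\log n\le\eta_n\le1$, and put

$$\mathcal V=\bigoplus_jV_j(\eta_n\delta_n).$$

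Define the self-adjoint operator $\hat M$ on $\mathcal V$ by

$$\langle g,\hat Mg\rangle=n^{-1}\sum_i\Big(\sum_jg_j(X_{ij})\Big)^2.$$

If $\hat M$ is singular, the estimator is zero. Otherwise, let $(\check f_1,\dots,\check f_d)$ be the least squares fit in $\mathcal V$ with coefficients in $\mathbb H$. Let $\hat S$ minimize the strictly convex function

$$(2.2)\qquad S\mapsto\|(I-S)\Lambda_1^{-1}\|^2+\frac{\sigma^2}{n}\operatorname{tr}\{S(\hat M^{-1})_{11}S^*\}$$

over operators on $V_1(\eta_n\delta_n)$. The estimator is the projection of $\hat S\check f_1$ onto the ball $\{\|f\|\le L_1\}$. Its computation uses no density.

## 3. Theory for singular designs

### 3.1. A criterion for the oracle property

**THEOREM 3.1.** *Assume the condition (M).*

(i) *If the oracle property holds, then (1.2) holds.*

(ii) *If (W), (R) and (1.2) hold, then the oracle property holds. The estimator of Section 2.2 has maximal risk $(1+o(1))R_n^{\rm ora}$, provided that $\eta_n\to0$ slowly enough.*

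The next proposition helps to check the criterion.

**PROPOSITION 3.1.** *Assume the condition (M), and fix $k\ge2$.*

(i) *The limit in (1.2) is zero if the conditional law of $X_1$ given $X_k$ almost surely has no atoms. If this is so for every $k\ge2$, then $\eta_n=1/\log n$ may be used in Theorem 3.1(ii).*

(ii) *The limit is zero for every joint law if $r_k<r_1$.*

(iii) *The probability in (1.2) is bounded away from zero if $P\{X_1=\tau(X_k)\}>0$ for some map $\tau$, defined on a Borel subset of $\mathcal X_k$, that is Hölder continuous with exponent $s_k/s_1$.*

Consider a uniformly distributed orthogonal pair on $\mathbb S^2$. Conditional expectation multiplies spherical harmonics of degree $l$ by the Legendre value $P_l(0)$. Hence (W) holds with $\gamma=1/2$, while the operator is not Hilbert–Schmidt. The conditional laws have no atoms, so the oracle property holds under (R).

Even compactness of the conditional expectation operators, assumed in [1], is unnecessary. Take two independent uniform points of a two-dimensional torus, and with probability $1/2$ replace the first angle of $X_2$ by that of $X_1$. The operator has the singular value $1/2$ with infinite multiplicity, but (W) and (1.2) hold.

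Exact ties behave differently. Suppose that $d=2$, that both predictors lie in the same space, and that $P(X_1=X_2)>0$. Under (M) and (W), the oracle property then holds if and only if $s_2>s_1$.

### 3.2. Predictors on a common latent manifold

Let all $\mathcal X_j$ be manifolds. Let $Z$ have a density bounded away from zero and infinity on a connected compact manifold $\mathcal Z$ without boundary, of dimension $Q$. Let $\mathcal S$ be the space of tuples $\pi=(\pi_1,\dots,\pi_d)$ of smooth submersions $\pi_j:\mathcal Z\to\mathcal X_j$, with the $C^\infty$ topology. We take $X_j=\pi_j(Z)$.

Call $\pi$ *bracket generating* if the following holds for each $j\ne k$: the vector fields tangent to the fibres of $\pi_j$, those tangent to the fibres of $\pi_k$, and their iterated Lie brackets together span every tangent space of $\mathcal Z$.

**THEOREM 3.2.**

(i) *If $\pi$ is bracket generating, then (M) holds, and (1.2) holds for all $s_1,\dots,s_d$. The real square integrable solutions of $\sum_jg_j(X_j)=0$ form a finite-dimensional space. Condition (W) holds if and only if all these solutions have constant components.*

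(ii) *If $Q>\max_jq_j$, the bracket-generating tuples satisfying (W) form an open dense subset of $\mathcal S$. Under (R), each of them has the oracle property.*

(iii) *If $Q=q_k$ and $s_k\le s_1$ for some $k\ge2$, the oracle property fails for every $\pi\in\mathcal S$.*

Thus, for bracket-generating designs satisfying (R), mere identifiability implies full asymptotic efficiency. For example, take any number of predictors on $\mathbb S^2$, obtained from one random rotation by generic submersions $SO(3)\to\mathbb S^2$. Their joint law lives on a set of dimension at most three. If the components are equally smooth, each one still has the oracle property.

### 3.3. The exact cost of coincidences

Let $d=2$ and let $\mathcal X_1=\mathcal X_2$ be a manifold of dimension $q$. Let $X_1$ be uniform, and let $X_2=\tau(X_1)$ for a random isometry $\tau$ independent of $X_1$.

Consider the random walk on the isometry group that starts at the identity and has steps distributed as $\tau'^{-1}\tau$, where $\tau'$ is an independent copy of $\tau$. Let $\omega$ be the probability that it is never at the identity at a positive time.

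**THEOREM 3.3.** *If $s_2<s_1$, then*

$$\liminf_{n\to\infty}\frac{R_n}{R_n^{\rm ora}}\ \ge\ \omega^{-2s_1/(2s_1+q)},$$

*where the right side is infinite if $\omega=0$. If (W) and (R) also hold, the ratio converges to this value.*

On a sphere, let $\tau$ be the identity with probability $a<1$ and a uniform rotation otherwise. The predictors are then tied with probability $a$, and $\omega=1-a^2$.

The formula can remain exact when (W) fails. Call $\alpha\in\mathbb R^\ell$ badly approximable if $\operatorname{dist}(i\alpha,\mathbb Z^\ell)\ge ci^{-1/\ell}$ for some $c>0$ and all $i\ge1$.

**COROLLARY 3.1.** *On the circle $\mathbb R/\mathbb Z$, let $\tau$ be a shift chosen uniformly from $0,\alpha_1,\dots,\alpha_\ell$, where $\alpha$ is badly approximable. If $1/2<s_2<s_1$, then*

$$R_n/R_n^{\rm ora}\to\omega^{-2s_1/(2s_1+1)},$$

*and this limit is finite if and only if $\ell\ge3$.*

All of these circular models are identifiable, and none satisfies (W). Pólya's recurrence threshold decides whether the oracle rate is attainable.

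## 4. Smooth backfitting on semimetric spaces

The same coincidence probabilities control the estimator of [10]. In this section, $\mathcal X_j$ is any compact semimetric space, with points at distance zero identified. It carries a probability measure $\mu_j$ such that

$$(4.1)\qquad \mu_j(B(x,h))\asymp h^{q_j}\quad\text{uniformly in }x\in\mathcal X_j\text{ and }0<h\le1,$$

for some $q_j>0$. Put

$$\kappa_{jk}(h,h')=P\{d_j(X_j,X_j')\le h\mid d_k(X_k,X_k')\le h'\}.$$

Let $K\ge0$ be continuous on $[0,\infty)$, with $K(0)>0$ and support in $[0,1]$. Define

$$K_{h_j}(x,u)=\frac{K(d_j(x,u)/h_j)}{\int K(d_j(v,u)/h_j)\,d\mu_j(v)}.$$

Let $\hat p_j$, $\hat p_{jk}$ and $\hat m_j\hat p_j$ be the sample means of $K_{h_j}(\cdot,X_{ij})$, $K_{h_j}(\cdot,X_{ij})K_{h_k}(\cdot,X_{ik})$ and $K_{h_j}(\cdot,X_{ij})Y_i$, respectively. The smooth backfitting estimator solves

$$(4.2)\qquad \hat f_j(x)=\hat m_j(x)-\bar Y-\sum_{k\ne j}\int\hat f_k(u)\frac{\hat p_{jk}(x,u)}{\hat p_j(x)}\,d\mu_k(u),\qquad \int\hat f_j\hat p_j\,d\mu_j=0.$$

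A superscript $A$ means that the responses are replaced by the errors. Thus $\hat m_j^A$ is the stochastic part of the oracle Nadaraya–Watson estimator.

**THEOREM 4.1.** *Let $Y=f_0+\sum_jf_j(X_j)+\epsilon$, where $Ef_j(X_j)=0$ and $f_j$ is Hölder continuous with exponent $b_j$. Assume (2.1), (4.1), (M) and (W). Suppose that $h_j\to0$ and $nh_j^{q_j}/\log n\to\infty$ for every $j$. Then, with probability tending to one, (4.2) has a unique square integrable solution. For every $j$,*

$$\|\hat f_j-f_j\|=O_p\Big(\sum_kh_k^{b_k}+(nh_j^{q_j})^{-1/2}\Big),$$

$$nh_j^{q_j}\,\|\hat f_j^A-\hat m_j^A\|^2=O_p\Big(\sum_{k\ne j}\big\{\kappa_{jk}(h_j,h_k)+(nh_k^{q_k})^{-1}\big\}\Big).$$

*The last bound is $o_p(1)$ if the conditional laws of $X_j$ given each $X_k$, $k\ne j$, have no atoms.*

Compared with the $L^2$ bound in Theorem 4.2 of [10], the variances of the other components have disappeared from the rate. The requirement $nh_j^{q_j}h_k^{q_k}/\log n\to\infty$ has also gone. That requirement excludes the optimal bandwidths already for two Lipschitz components on $\mathbb S^2$.

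## 5. Conclusion and discussion

Under (M), (W) and (R), the oracle property depends on the joint law only through the pairwise probabilities in (1.2). Singular dependence has no first-order cost when these probabilities vanish. When they do not, no estimator avoids a loss, even if the design law is known.

The results are asymptotic for a fixed design law and a fixed $d$, and a small $\gamma$ may still matter in finite samples. They concern integrated loss, so they do not replace the pointwise and uniform results of [10]. Without (W), we have proved the necessity of (1.2), but we have no general characterization.

## Appendix: Proofs

### A.1. Notation and standard facts

Constants $c,C>0$ may depend on the model, but not on $n$ or on radii. Put $t=\sigma^2/n$, so that $t\delta_n^{-r_1}\asymp\delta_n^2$. Real operators act on $\mathbb H$-valued maps by tensoring with the identity, which preserves operator norms.

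Give $\mathbb R^n$ the norm $\|a\|_n^2=n^{-1}\sum a_i^2$. For a linear map $F$ on $\mathbb R^n$ that depends only on the design, (2.1) gives

$$(A.1)\qquad E(\|F\epsilon\|^2\mid\mathbf X_1,\dots,\mathbf X_n)\le t\|F\|_{\rm HS}^2.$$

We use Lemma 1 of [17], which is dimension free and extends to separable Hilbert spaces by projection. If $v_i$ are i.i.d., $\|v_i\|^2\le m$ and $\|Ev_1\otimes v_1\|\le1$, then for $0<x\le1$,

$$(A.2)\qquad P\Big\{\Big\|n^{-1}\sum_iv_i\otimes v_i-Ev_1\otimes v_1\Big\|>x\Big\}\le4n^2e^{-cnx^2/m}.$$

The spaces of Section 2 satisfy (4.1). By [7, 14], the kernel $H_{j,h}$ of $e^{-h^2\Delta_j}$ satisfies, for $0<h\le1$,

$$(A.3)\qquad ch^{-q_j}e^{-Cd_j(x,u)^2/h^2}\le H_{j,h}(x,u)\le Ch^{-q_j}e^{-cd_j(x,u)^2/h^2}.$$

Let $\Pi_{j,\delta}$ be the projection onto $V_j(\delta)$. For small $\delta$, Weyl's law and the diagonal case of (A.3) give

$$(A.4)\qquad \dim V_j(\delta)\asymp\delta^{-r_j},\qquad \sup g^2\le C\delta^{-r_j}\|g\|^2\quad\text{for }g\in V_j(\delta).$$

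Let $\mathcal G=L^2(\mu_1)\oplus\bigoplus_{k\ge2}L_0^2(\mu_k)$, where the subscript $0$ denotes mean zero. Write $g_+=\sum_jg_j(X_j)$. Define the self-adjoint operator $M=(M_{jk})$ on $\mathcal G$ by $\langle g,Mg\rangle=Eg_+^2$.

Condition (M) gives $M\le CI$, and (M) and (W) together give $M\ge cI$. Indeed, they bound every $\|g_j-\int g_j\,d\mu_j\|$ by $C(Eg_+^2)^{1/2}$, and the triangle inequality then bounds the remaining constant.

### A.2. Coincidence probabilities

A *partition at scale $h$* means a measurable Voronoi partition generated by a maximal $h/2$-separated set. By (4.1), its cells have diameter at most $h$ and measure of order $h^{q_j}$. For $a\ge1$, each cell is within distance $ah$ of at most $Ca^{q_j}$ cells. Put

$$P_{jk}(h,h')=P\{d_j(X_j,X_j')\le h,\ d_k(X_k,X_k')\le h'\}.$$

Under (M), we have $\kappa_{jk}(h,h')\asymp h'^{-q_k}P_{jk}(h,h')$.

**LEMMA A.1.** *Assume (4.1) and (M). For $h,h'\le1$ and $a\ge1$,*

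$$(A.5)\qquad P_{jk}(ah,ah')\le Ca^{q_j+q_k}P_{jk}(h,h').$$

*If $X_j''$ is a conditionally independent copy of $X_j$ given $X_k$, then*

$$(A.6)\qquad \sup_{h'\le1}\kappa_{jk}(h,h')\le CP\{d_j(X_j,X_j'')\le h\}.$$

**PROOF.** Take partitions at scales $h$ and $h'$, and write $p_{AB}=P(X_j\in A,X_k\in B)$. Summing $2p_{AB}p_{A'B'}\le p_{AB}^2+p_{A'B'}^2$ over nearby pairs of product cells gives

$$P_{jk}(ah,ah')\le Ca^{q_j+q_k}\sum_{A,B}p_{AB}^2.$$

Since $\sum p_{AB}^2\le P_{jk}(h,h')$, this proves (A.5). By the Cauchy–Schwarz inequality,

$$p_{AB}^2\le Ch'^{q_k}E\{1_B(X_k)P(X_j\in A\mid X_k)^2\}.$$

Sum over $A$ and $B$ and use the first display with $a=1$ to obtain (A.6). □

In particular, multiplying the radii by factors bounded above and below changes $\kappa_{jk}$ by a bounded factor. Write

$$\bar\kappa_k(\delta,\delta')=\kappa_{1k}(\delta^{1/s_1},\delta'^{1/s_k}).$$

**LEMMA A.2.** *In the setting of Section 2, assume (M). Uniformly for small $\delta$ and $\delta'$,*

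$$1+\|\Pi_{k,\delta'}M_{k1}\Pi_{1,\delta}\|_{\rm HS}^2\asymp\delta^{-r_1}\bar\kappa_k(\delta,\delta').$$

**PROOF.** Let $(\phi_a,\lambda_a)$ and $(\psi_b,\lambda_b')$ be orthonormal eigensystems of $\Delta_1$ and $\Delta_k$. Put $m_{ab}=E\phi_a(X_1)\psi_b(X_k)$. By Fubini's theorem,

$$\Theta(h,h'):=\sum_{a,b}e^{-h^2\lambda_a-h'^2\lambda_b'}m_{ab}^2=E\{H_{1,h}(X_1,X_1')H_{k,h'}(X_k,X_k')\}.$$

Split the expectation into shells and use (A.3) and (A.5). This gives $\Theta(h,h')\asymp h^{-q_1}\kappa_{1k}(h,h')$, and hence $\Theta(h/2,h'/2)\le C\Theta(h,h')$.

The terms with $h^2\lambda_a+h'^2\lambda_b'>x$ contribute at most $e^{-3x/4}\Theta(h/2,h'/2)$. For a large fixed $x$, this is at most $\Theta(h,h')/2$. Therefore

$$\sum_{h^2\lambda_a\le x,\ h'^2\lambda_b'\le x}m_{ab}^2\asymp h^{-q_1}\kappa_{1k}(h,h').$$

Choose $h\asymp\delta^{1/s_1}$ and $h'\asymp\delta'^{1/s_k}$ so that these cutoffs define the two projections. The terms with constant $\psi_b$ sum to a number between $1$ and $\|p_1\|^2$. The remaining terms form the stated Hilbert–Schmidt norm. □

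**PROOF OF PROPOSITION 3.1.** In (i), the right side of (A.6) tends to $CP(X_1=X_1'')=0$. The choice of $\eta_n$ is justified in Section A.4.

For (ii), we have $P_{1k}(h,h')\le Ch^{q_1}$, so $\bar\kappa_k(\delta,\delta)\le C\delta^{r_1-r_k}$.

For (iii), partition $\mathcal X_k$ at scale $\delta^{1/s_k}$. By Hölder continuity and the Cauchy–Schwarz inequality,

$$P_{1k}(C\delta^{1/s_1},\delta^{1/s_k})\ge\sum_BP\{X_k\in B,\ X_1=\tau(X_k)\}^2\ge c\delta^{r_k}.$$

Now apply (A.5). □

### A.3. Reduction to a matrix problem

Let $V$ be spanned by finitely many eigenfunctions of $\Delta_1$. For nonnegative operators $\Gamma$ and $J$ on $V$, define

$$D(\Gamma,J)=\Gamma^{1/2}(I+t^{-1}\Gamma^{1/2}J\Gamma^{1/2})^{-1}\Gamma^{1/2},\qquad \Phi(\Gamma,J)=\operatorname{tr}D(\Gamma,J).$$

For invertible $\Gamma$, this says $D=(\Gamma^{-1}+J/t)^{-1}$. The function $\Phi$ is convex and decreasing in $J$, with gradient $-D^2/t$. For $J>0$, we have $D\le\Gamma$, $D\le tJ^{-1}$ and

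$$\Phi(\Gamma,J)=\min_S\big[\operatorname{tr}\{(I-S)\Gamma(I-S)^*\}+t\operatorname{tr}(SJ^{-1}S^*)\big],$$

with the unique minimizer $S=DJ/t$.

The bracket is affine in $\Gamma$, and convex and coercive in $S$. It therefore has a saddle point when $\Gamma$ ranges over $\operatorname{tr}(\Lambda_1^2\Gamma)\le1$. Its value is

$$(A.7)\qquad \rho(J):=\max_\Gamma\Phi(\Gamma,J)=\min_S\big[\|(I-S)\Lambda_1^{-1}\|^2+t\operatorname{tr}(SJ^{-1}S^*)\big].$$

Suppose that $cI\le J\le CI$. The minimizer $S=DJ/t$ in (A.7) then has norm at most $C$. The choice $S=\Pi_{1,\delta_n}$ shows that $\rho(J)\le C\delta_n^2$. If $V\supset V_1(\delta_n)$, the choice $\Gamma=\delta_n^2\Pi_{1,\delta_n}/\dim V_1(\delta_n)$ shows that $\rho(J)\ge c\delta_n^2$.

In the next lemma, $V$, $U$ and $\Gamma$ may depend on $n$.

**LEMMA A.3.** *Let $U:V\to\mathcal G$ be linear, with $(Uu)_1=u$ and $cI\le J_U:=U^*MU\le CI$. Suppose that $u\sim N(0,\Gamma)$ satisfies $E\|\Lambda_j(Uu)_j\|^2\le1$ for every $j$. Then*

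$$R_n\ge\Phi(\Gamma,J_U)-o(\delta_n^2).$$

*If the other coordinates of $U$ vanish, the same bound holds for $R_n^{\rm ora}$.*

**PROOF.** Restrict signals and errors to a line in $\mathbb H$, and take independent $N(0,\sigma^2)$ errors. We may assume that estimators take values in this line and have norm at most $L_1$.

Each quadratic form $\xi\mapsto\|\Lambda_j(U\Gamma^{1/2}\xi)_j\|^2$ has trace at most one. Let $P_0$ project onto the eigenvectors of their sum with eigenvalue at most $(\log n)^{-4}$. Its corank is at most $d(\log n)^4$. We use the prior $f=Uu$, where $u\sim N(0,\Gamma')$ and

$$\Gamma'=(1-1/\log n)\,\Gamma^{1/2}P_0\Gamma^{1/2}.$$

By Lemma 1 of [13], a nonnegative Gaussian quadratic form with trace at most one and norm at most $a$ exceeds $1+2\sqrt{ax}+2ax$ with probability at most $e^{-x}$. Take $a=(\log n)^{-4}$ and $x=(\log n)^{3/2}$. For large $n$, the prior then has mass at most $de^{-x}$ outside $\prod_j\mathcal F_j$. Since $E\|u\|^4\le3L_1^4$, this part contributes $o(\delta_n^2)$ to the Bayes risk.

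Given the design, the Bayes risk is $\Phi(\Gamma',\hat J_U)$, where $\hat J_U$ is the empirical version of $J_U$. By convexity, its expectation is at least $\Phi(\Gamma',J_U)$.

Finally, with $N=tJ_U^{-1}$, we have $D(\Gamma,J_U)=N-N(\Gamma+N)^{-1}N$. A change of rank $m$ in $\Gamma$ thus changes $D$ by an operator of rank at most $m$ and norm at most $Ct$. Together with concavity of $\Phi$ in $\Gamma$, this gives

$$\Phi(\Gamma',J_U)\ge(1-1/\log n)\{\Phi(\Gamma,J_U)-Ct(\log n)^4\}.$$

The lemma follows because $\Phi(\Gamma,J_U)\le C\delta_n^2$ and $t(\log n)^4=o(\delta_n^2)$. □

Now take $V=V_1(\eta_n\delta_n)$. Let $M_{\mathcal V}$ be the compression of $M$ to $\mathcal V$, and let $J=(M_{\mathcal V})_{11}$. Under (W), put $J_*=\{(M_{\mathcal V}^{-1})_{11}\}^{-1}$.

**LEMMA A.4.** *Under (M), (W) and (R), the estimator of Section 2.2 has maximal risk at most $\rho(J_*)+o(\delta_n^2)$. Under (M) alone,*

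$$(A.8)\qquad R_n^{\rm ora}=\rho(J)+o(\delta_n^2)\asymp\delta_n^2.$$

**PROOF.** By (A.4), (W) and (R), we have $\sup g_+^2\le n^{1-c}Eg_+^2$ on $\mathcal V$ for large $n$. Apply (A.2) in an $L^2(P)$-orthonormal basis. Outside an event of probability $O(n^{-2})$,

$$(1-1/\log n)M_{\mathcal V}\le\hat M\le(1+1/\log n)M_{\mathcal V}.$$

The exceptional event is negligible because the loss is bounded. Off that event, (A.7) shows that $\|\hat S\|\le C$ and that the minimum of (2.2) is at most $(1+o(1))\rho(J_*)$.

Let $\Pi$ project onto $\mathcal V$, and let $e$ be the vector of sample values of $(f-\Pi f)_+$. Then $E\|e\|_n^2\le C\eta_n^2\delta_n^2$. The least squares map $F$ satisfies $FF^*=\hat M^{-1}$ and $\check f=\Pi f+F(e+\epsilon)$. The conditional bias of $\hat S\check f_1$ therefore has norm at most

$$\|(I-\hat S)\Lambda_1^{-1}\|+\eta_n\delta_n+C\|e\|_n.$$

By (A.1), its conditional variance is at most the second term of (2.2). Taking expectations proves the first assertion, since $\eta_n\to0$.

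For the oracle, apply this argument with one predictor, where (W) and (R) are automatic. Lemma A.3 supplies the matching lower bound. □

### A.4. Proof of Theorem 3.1

Write $\delta=\delta_n$. Let $(\Gamma,S)$ be a saddle point for $\rho(J)$, and put $D=D(\Gamma,J)$. Thus $S=DJ/t$, $\|D\|\le Ct$ and $\operatorname{tr}D\le C\delta^2$.

*Sufficiency.* Let $B$ be the block of $M_{\mathcal V}$ mapping $V$ into the nuisance spaces. Block inversion and $M_{\mathcal V}\ge cI$ give

$$J_*^{-1}\le J^{-1}+CJ^{-1}B^*BJ^{-1}.$$

Inserting $S$ into (A.7) yields

$$\rho(J_*)\le\rho(J)+Ct^{-1}\|BD\|_{\rm HS}^2.$$

For $\zeta\in[\eta_n,1]$, the inequalities $D\le\Gamma$ and $\operatorname{tr}(\Lambda_1^2\Gamma)\le1$ imply

$$\|(I-\Pi_{1,\zeta\delta})D\|_{\rm HS}^2\le Ct\zeta^2\delta^2.$$

Bound $\|B\Pi_{1,\zeta\delta}D\|_{\rm HS}$ using Lemma A.2 and $\|D\|\le Ct$. We obtain

$$(A.9)\qquad \rho(J_*)-\rho(J)\le C\delta^2\Big\{\zeta^2+\zeta^{-r_1}\sum_{k\ge2}\bar\kappa_k(\zeta\delta,\eta_n\delta)\Big\}.$$

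Under (1.2), take $\zeta=\eta_n$ tending to zero slowly enough that the braces tend to zero. Lemma A.4 then proves (ii).

If the conditional laws have no atoms, take $\eta_n=1/\log n$ and fix $\zeta$. By (A.6), the sum in (A.9) tends to zero. Letting $\zeta\to0$ afterwards proves the remaining assertion of Proposition 3.1(i).

*Necessity.* Suppose that (1.2) fails for some $k$. Since $\delta_n/\delta_{n+1}$ is bounded, Lemma A.1 gives a subsequence along which $\bar\kappa_k(\delta,\delta)\ge\kappa_0>0$. We work along this subsequence, with $\eta_n=1/\log n$, and now put $B=\Pi_{k,\delta}M_{k1}|_V$.

We first show that $\|BD\|_{\rm HS}$ is large. For a fixed $\beta\in(0,1)$, put $\Pi=\Pi_{1,\delta/\beta}$ and $m=(\delta/\beta)^{-r_1}$. By (A.7),

$$\|(I-S)\Pi\|\le\rho(J)^{1/2}\beta/\delta\le C\beta.$$

Since $\bar\kappa_k$ increases in its first argument, Lemma A.2 gives $\|B\Pi\|_{\rm HS}^2\ge c\kappa_0m-1$. Hence, for large $n$,

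$$\|BS\|_{\rm HS}\ge\|BS\Pi\|_{\rm HS}\ge(c\sqrt{\kappa_0}-C\beta)\sqrt m.$$

Fix $\beta$ small enough that the coefficient is positive. Since $S=DJ/t$, there is $c_1>0$ with

$$(A.10)\qquad t^{-1}\|BD\|_{\rm HS}^2\ge c_1\delta^2.$$

We next let the $k$th component cancel part of the first. For a small fixed $\theta>0$, let $Uu$ have first coordinate $u$, $k$th coordinate $-\theta Bu$ and all other coordinates zero. Since $E\{u(X_1)(Bu)(X_k)\}=\|Bu\|^2$, for small $\theta$ we have

$$J/2\le J_U\le J-\theta B^*B.$$

Put $b=\theta^{3/2}$ and $\Gamma_b=D(\Gamma,bI)$. Then $\Gamma_b\le\Gamma$ and $\Gamma_b\le(t/b)I$. Splitting the trace at $\Pi_{1,\delta}$ gives $\operatorname{tr}\Gamma_b\le C\delta^2/b$. For $u\sim N(0,\Gamma_b)$, it follows that

$$E\|\Lambda_1u\|^2\le1,\qquad E\|\Lambda_k(\theta Bu)\|^2\le C\theta^2\delta^{-2}\operatorname{tr}\Gamma_b\le C\theta^{1/2}\le1.$$

Thus Lemma A.3 applies. By convexity of $\Phi$ in its second argument and (A.10),

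$$
\begin{aligned}
\Phi(\Gamma_b,J_U)&=\Phi(\Gamma,J_U+bI)\\
&\ge\rho(J)+\theta t^{-1}\|BD\|_{\rm HS}^2-bt^{-1}\operatorname{tr}D^2\\
&\ge\rho(J)+(c_1\theta-C\theta^{3/2})\delta^2.
\end{aligned}
$$

The last coefficient is positive for small $\theta$. By (A.8), $\limsup R_n/R_n^{\rm ora}>1$. This argument used neither (W) nor (R). □

### A.5. Proof of Theorem 3.2

Replace the law of $Z$ by a fixed probability measure $\nu$ with a smooth positive density. This changes marginal densities, variances and coincidence probabilities by bounded factors, so it does not affect (M), (W) or (1.2).

We use integration along fibres in the following form. If a smooth density is supported in a compact set on which a map is a submersion, its image is a smooth density. That image depends continuously on the map and on the density. This follows from the inverse function theorem and a partition of unity.

Each $\pi_j$ is open and closed, hence onto, and so (M) holds. Let $E_j$ be the orthogonal projection of $L^2(\nu)$ onto the functions of $\pi_j$. We call $\ker d\pi_j$ and $\ker d\pi_k$ the vertical spaces.

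**LEMMA A.5.** *If $(\pi_j,\pi_k)$ is bracket generating, then $F=(E_jE_k)^Q$ is compact. At such a pair, $F$ is continuous in operator norm as a function of $(\pi_j,\pi_k)$.*

**PROOF.** Both vertical spaces have positive dimension, since either distribution alone is integrable and proper.

*Step 1.* Let $N\subset\mathcal Z$ be a submanifold with $1\le\dim N<Q$. We claim that the set $A$ of points at which both vertical spaces are tangent to $N$ is null in $N$.

Work locally, with $N=\{\psi=0\}$ for a submersion $\psi$. Suppose that two vector fields $V$ and $W$ are tangent to $N$ almost everywhere on $A$. Then $W\psi=0$ almost everywhere on $A$. The differential of a smooth function on $N$ vanishes almost everywhere on its zero set. Hence $VW\psi=0$, and likewise $WV\psi=0$, almost everywhere on $A$. So $[V,W]$ is also tangent to $N$ almost everywhere on $A$.

Start from local frames of the vertical spaces. If $A$ had positive measure, all their countably many iterated brackets would be tangent to $N$ at some point. This contradicts the bracket condition.

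*Step 2.* Starting from $z_0$, resample alternately within the fibres of $\pi_j$ and $\pi_k$, using the conditional laws under $\nu$. For fixed $z_0$, the paths $(z_1,\dots,z_m)$ form a compact manifold with a smooth positive density. Let $T_m$ be the image of the differential of the endpoint map $z_m$. It contains the vertical space used at step $m$. If $\pi_l$ is used next, then

$$T_{m+1}=\{v:d\pi_l(v)\in d\pi_l(T_m)\},\qquad \dim T_{m+1}=\dim(T_m+\ker d\pi_l).$$

The dimension therefore increases unless $T_m$ contains both vertical spaces.

Suppose that $T_m$ contains both vertical spaces and has dimension $r<Q$ on a set of paths of positive measure. Cover this set by countably many charts, in each of which some $r$ coordinate directions have independent images. By Fubini's theorem, some $r$-dimensional coordinate slice meets the set in positive measure. The endpoint map immerses this slice, with tangent space $T_m$ at the points of the set. A small embedded piece contradicts Step 1.

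Consequently, for every $z_0$, the map $z_{2Q}$ is a submersion at almost every path.

*Step 3.* Let $z_0\sim\nu$, and consider the compact manifold of all paths $(z_0,\dots,z_{2Q})$. Take smooth cutoffs $\chi$ with compact support in the open set where $(z_0,z_{2Q})$ is a submersion, increasing to the indicator of that set. The functions $E(1-\chi\mid z_0)$ are continuous and decrease to zero by Step 2. By Dini's theorem, for any $\zeta>0$ some cutoff satisfies $\sup_{z_0}E(1-\chi\mid z_0)<\zeta$.

Split $\langle u,Fv\rangle=E\{u(z_0)v(z_{2Q})\}$ using $\chi$ and $1-\chi$. The first part has a smooth kernel. The second has norm at most $\sqrt\zeta$, by the Cauchy–Schwarz inequality and stationarity. Thus $F$ is compact.

The path manifold is defined by transversal equations. Nearby pairs of submersions therefore have path manifolds that are smoothly close embedded copies of it, with smoothly close densities. Transport $\chi$ to these copies. By integration along fibres, both the smooth kernel and $E(1-\chi\mid z_0)$ converge uniformly as the perturbation vanishes. The perturbed operator is thus within $2\sqrt\zeta+o(1)$ of $F$, which proves continuity. □

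*Proof of (i).* The operator $(E_jE_kE_j)^Q=FE_j$ is compact. By the spectral theorem, so are $E_jE_kE_j$ and $E_kE_j$. The off-diagonal blocks of $M$ are therefore compact, while its diagonal blocks are boundedly invertible.

It follows that $\mathcal N(\pi)=\ker M$ is finite-dimensional and that $M\ge cI$ on its orthogonal complement. Hence (W) is equivalent to $\mathcal N(\pi)=\{0\}$. Compactness also gives

$$\|M_{k1}\Pi_{1,\delta}\|_{\rm HS}^2=o(\dim V_1(\delta)),$$

so Lemma A.2 yields (1.2).

*Proof of (ii).* We treat the bracket condition first, and then identifiability.

The bracket condition is open by compactness of $\mathcal Z$. To prove density, choose locally nonvanishing vector fields $V$ and $W$, vertical for $\pi_j$ and $\pi_k$ respectively. Take coordinates with $V=\partial_1$, and set

$$W'=W+\sum_{a=0}^{2Q-1}c_a\frac{x_1^a}{a!},\qquad c_a\in\mathbb R^Q.$$

At each $x$, the map from $(c_a)$ to the $Q\times2Q$ matrix $(\partial_1^aW'(x))_{a<2Q}$ is an affine bijection. Matrices of deficient rank form a finite union of manifolds of codimension at least $Q+1$. As $x$ has only $Q$ coordinates, almost every $(c_a)$ gives full rank throughout the chart. The columns are $W'$ and its iterated brackets with $V$.

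For small $(c_a)$, the flow box theorem and a cutoff give a diffeomorphism $\varphi$ of $\mathcal Z$, close to the identity, that carries $W$ to $W'$ on a smaller neighbourhood. There $(\pi_j,\pi_k\circ\varphi^{-1})$ is bracket generating. The same smaller neighbourhood works for all tuples near $\pi$. Cover $\mathcal Z$ by finitely many compact neighbourhoods of this kind. Treat these sets and the pairs $(j,k)$ in turn, with each perturbation small enough to preserve the earlier ones. This proves density.

Next, identifiability is open among bracket-generating tuples. Otherwise, there are $\pi^{(m)}\to\pi$ with $\mathcal N(\pi)=\{0\}$, and centred functions $u_j^{(m)}=E_j^{(m)}u_j^{(m)}$ such that

$$\sum_ju_j^{(m)}=0,\qquad \sum_j\|u_j^{(m)}\|^2=1.$$

Integration along fibres shows that $E_j^{(m)}\to E_j$ strongly. Any weak limit of these tuples is therefore a centred additive relation for $\pi$, and hence is zero. By Jensen's inequality for spectral measures and Lemma A.5,

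$$\|E_k^{(m)}u_j^{(m)}\|^{2Q}\le\langle u_j^{(m)},F^{(m)}u_j^{(m)}\rangle\to0\qquad(j\ne k).$$

Thus $\|\sum_ju_j^{(m)}\|^2\to1$, a contradiction.

Finally, identifiability is dense. Let $\pi$ be bracket generating. Since the fibres have positive dimension, $\sup_xP(Z\in O\mid X_j=x)$ tends to zero uniformly as the radius of a ball $O\subset\mathcal Z$ tends to zero. For all sufficiently small balls, we therefore have

$$E\{g_+^21_O(Z)\}\le\tfrac12Eg_+^2\qquad\text{for }g\perp\mathcal N(\pi).$$

Any $g$ with $g_+=0$ outside $O$ must then belong to $\mathcal N(\pi)$. Consequently, $\mathcal N(\pi')\subset\mathcal N(\pi)$ whenever $\pi'=\pi$ outside $O$.

If $0\ne g\in\mathcal N(\pi)$, some $u=g_j\circ\pi_j$ is nonconstant. By connectedness, it is not almost everywhere constant on some such ball $O$. There is a vector field supported in $O$ whose flow satisfies $u\circ\varphi_a\ne u$ for arbitrarily small times $a$. Otherwise, all distributional derivatives of $u$ would vanish on $O$.

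Replacing $\pi_j$ by $\pi_j\circ\varphi_a$ removes $g$ from the kernel and adds nothing to it. Finitely many arbitrarily small changes thus make the kernel trivial. Theorem 3.1 completes the proof of (ii).

*Proof of (iii).* Here $\pi_k$ is a local diffeomorphism. On an event of positive probability, $X_1$ is therefore a Lipschitz function of $X_k$. Apply Proposition 3.1(iii) and Theorem 3.1(i). □

### A.6. Proofs of Theorem 3.3 and Corollary 3.1

Put $T=M_{21}$, so that $Tu(x)=Eu(\tau^{-1}x)-\int u\,d\mu_1$. This contraction commutes with the Laplacian. Choose a common orthonormal eigenbasis of $\Delta_1$, $\Lambda_1$ and $T^*T$, with respective eigenvalues $\lambda_i$, $a_i$ and $\beta_i\in[0,1]$.

Let $W_m$ be the random walk. For $m\ge1$,

$$\sum_i\beta_i^me^{-h^2\lambda_i}=E\int H_{1,h}(W_mx,x)\,d\mu_1(x)-1.$$

A nonidentity isometry of a connected manifold has a null set of fixed points. By (A.3) and dominated convergence, the right side divided by $\sum_ie^{-h^2\lambda_i}$ tends to $P(W_m={\rm id})$. By Weyl's law and Karamata's Tauberian theorem, the average of $\beta_i^m$ over $\lambda_i\le\lambda$ has the same limit as $\lambda\to\infty$.

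For $0\le b<1$, the corresponding averages of $v_i=(1-b\beta_i)^{-1}$ therefore converge to

$$G_b=\sum_{m\ge0}b^mP(W_m={\rm id}).$$

Moreover, $G_b\uparrow G_1=1/\omega$ as $b\uparrow1$. Under (W), $\sup_i\beta_i<1$, and the convergence of the averages also holds for $b=1$.

We now use Pinsker's calculation [19]. Whenever the averages of $v_i$ converge to a finite $G_b$, summation by parts gives

$$(A.11)\qquad \min_{z>0}\Big\{z^2+t\sum_iv_i(1-za_i)_+^2\Big\}\sim c_0(tG_b)^{2/(2+r_1)},$$

where $c_0$ does not depend on $b$. The minimizer satisfies $z\asymp\delta_n$ and $z=t\sum_iv_ia_i(1-za_i)_+$. Define

$$S=\operatorname{diag}\{(1-za_i)_+\},\qquad \Gamma=\operatorname{diag}\{tv_i(1-za_i)_+/(za_i)\}.$$

Then $\operatorname{tr}(\Lambda_1^2\Gamma)=1$. Also, $\Phi(\Gamma,I-bT^*T)$ equals the left side of (A.11), and $S$ gives at most this value in (A.7). The case $b=0$ and (A.8) yield $R_n^{\rm ora}\sim c_0t^{2/(2+r_1)}$.

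For the lower bound, fix $\theta\in(0,1)$ and take $Uu=(u,-\theta Tu)$. Then $J_U=I-bT^*T$ with $b=2\theta-\theta^2<1$. The entries of $\Gamma$ tend to zero uniformly, and $\operatorname{tr}(\Lambda_1^2\Gamma)=1$. Since $s_2<s_1$, splitting the trace at a large fixed frequency gives

$$E\|\Lambda_2Tu\|^2\le\operatorname{tr}(\Lambda_2^2\Gamma)\to0.$$

Lemma A.3 now yields $\liminf R_n/R_n^{\rm ora}\ge G_b^{2/(2+r_1)}$. Let $\theta\uparrow1$.

Under (W) and (R), block inversion gives $J_*\ge I-T^*T$ on $V$. Lemma A.4 and (A.11) with $b=1$ give the matching upper bound. This proves Theorem 3.3.

We turn to the corollary. If $\ell\le2$, the walk is an image of a symmetric, finitely supported walk on $\mathbb Z^\ell$. It is recurrent, and Theorem 3.3 applies.

Let $\ell\ge3$, and index the eigenvalues by frequency. We have

$$1-\beta_i=E\{1-\cos 2\pi i(\tau-\tau')\}\ge c\operatorname{dist}(i\alpha,\mathbb Z^\ell)^2.$$

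The points $i\alpha$, $0\le i\le N$, are $cN^{-1/\ell}$-separated on the torus. Hence the proportion of $1\le i\le N$ with $(1-\beta_i)^{-1}>x$ is at most $Cx^{-\ell/2}$. This gives uniform integrability. The averages of $(1-\beta_i)^{-1}$ therefore converge to $G_1<\infty$, and (A.11) holds with $b=1$.

Fit both components by trigonometric polynomials of degree $m=\lfloor n/(\log n)^4\rfloor$. Apply $S$ to the first, and project onto the ball of radius $L_1$. For each value of $\tau$, the function $g_1(x)+g_2(x+\tau)$ has degree at most $m$. Thus $\sup g_+^2\le CmEg_+^2$, and (A.2) gives the same relative bound on $\hat M$ as in Lemma A.4.

On that event, the map from the responses to $S\check f_1$ has squared Hilbert–Schmidt norm at most

$$(1+o(1))\sum_iv_i(1-za_i)_+^2=O(n\delta_n^2).$$

The truncation error satisfies $E\|e\|_n^2=O(m^{-2s_2})=o(1/n)$, so it contributes $o(\delta_n^2)$ to the risk. By (A.1) and (A.11), this estimator attains the lower bound. □

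### A.7. Proof of Theorem 4.1

By (4.1), there is $c'>0$ such that

$$ch_j^{-q_j}1\{d_j\le c'h_j\}\le K_{h_j}\le Ch_j^{-q_j}1\{d_j\le h_j\}.$$

Apply Chernoff's bound to the cell counts of a partition at scale $c'h_j$. It shows that $c\le\hat p_j\le C$ everywhere, with probability tending to one. We work on this event.

Let $I_0$ be uniform on $\{1,\dots,n\}$. Given $I_0$, draw $\tilde X_j$ independently with densities $K_{h_j}(\cdot,X_{I_0j})$. Equations (4.2) are the normal equations for the additive least squares fit of $Y_{I_0}$ on $\tilde{\mathbf X}$.

Let $\tilde M=I+\tilde T$ be the corresponding Gram operator on $\bigoplus_jL_0^2(\hat p_j\mu_j)$. Write $\bar g_j(u)=\int g_j(x)K_{h_j}(x,u)\,d\mu_j(x)$ and $(Fg)_i=\sum_j\bar g_j(X_{ij})$. Then $\tilde M\hat f=F^*Y$, and

$$(A.12)\qquad \langle g,\tilde Mg\rangle=\|Fg\|_n^2+\sum_j\Big\{\int g_j^2\hat p_j\,d\mu_j-\|\bar g_j\|_n^2\Big\}.$$

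Each brace is nonnegative by Jensen's inequality. In particular, $F^*F\le\tilde M$.

The vector $v=(K_{h_j}(\cdot,X_j))_j\in\bigoplus_jL^2(\mu_j)$ satisfies

$$\|v\|^2\le C\sum_jh_j^{-q_j}=o(n/\log n),\qquad \|Ev\otimes v\|\le C.$$

By (A.2) and a variance bound for its mean, its sample covariance operator differs from its covariance operator by $o_p(1)$ in norm. Each $\bar g_j$ has sample mean zero. Condition (W) therefore gives, uniformly in $g$,

$$\|Fg\|_n^2\ge\gamma\sum_j\|\bar g_j\|_n^2-o_p(1)\|g\|^2.$$

Inserting this into (A.12) yields $\tilde M\ge(\gamma-o_p(1))I$. This proves existence and uniqueness. It also gives $\|\tilde M^{-1}F^*\|\le C$ with probability tending to one.

Now

$$\hat f_j^A-\hat m_j^A=-\bar\epsilon-(\tilde T\tilde M^{-1}F^*\epsilon)_j.$$

By (A.1), its conditional second moment is at most $Cn^{-1}\sum_{k\ne j}\iint\hat p_{jk}^2$. These integrals are at least one, so the bound absorbs the term $\bar\epsilon$. Expanding the square and separating equal from unequal sample indices gives

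$$E\iint\hat p_{jk}^2\,d\mu_j\,d\mu_k\le Ch_j^{-q_j}h_k^{-q_k}\{P_{jk}(2h_j,2h_k)+n^{-1}\}.$$

Lemma A.1 now proves the second bound of the theorem and the assertion about atoms. Since $\|\hat m_j^A\|^2=O_p((nh_j^{q_j})^{-1})$, the same order holds for $\|\hat f_j^A\|^2$.

Finally, the noiseless response differs from the additive map $f_0+\sum_jf_j(\tilde X_j)$ by at most $C\sum_kh_k^{b_k}$. Orthogonal projection is a contraction, and $\tilde M\ge cI$. The noiseless fitted component is therefore within $C\sum_kh_k^{b_k}$ of $f_j-\int f_j\hat p_j\,d\mu_j$. The centring term is $O(h_j^{b_j})+O_p(n^{-1/2})$, which completes the proof. □
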